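\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp thresholds for completion by flattenings]
{Sharp Sampling Thresholds for Rank One Tensor Completion by Flattenings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a rank one tensor of fixed order $m\ge3$, with dimension $n\to\infty$
in every mode and no zero entries. Its entries are observed exactly and
independently with probability $cn^{-m/2}$. We show that the rank one
determinability of Zhang, Dumitriu and Nie has its threshold at
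$c=\sqrt{\log n}$, and we determine how much is gained by completing
flattenings partially and repeatedly. For the flattenings along any dimension
tree with $r$ edges, there is a sharp threshold at $c^2=(r-1)^{r-1}/r^r$.
Above it, the whole tensor is recovered with high probability. Below it, the
number of known entries grows by a factor that converges to an explicit number
less than $27/8$. For $m=3$ this covers all flattenings, and the threshold is
$c=2/(3\sqrt3)$. When all flattenings are allowed and $m$ is arbitrary, we
place the threshold between two constants of the form $\exp(-\Theta(m))$.
\end{abstract}

\keywords{tensor completion, flattening, determinability, sharp threshold,
bootstrap percolation}
\subjclass[2020]{15A69, 15A83, 05C80, 60K35}
\maketitle

\section{Introduction}

Let $\mc A=u_1\otimes\cdots\otimes u_m$ be a tensor of order $m\ge3$, where
the vectors $u_k\in\mathbb R^n$ have no zero entries. Suppose $\mc A_\alpha$
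is known only for the labels $\alpha$ in a set $\Omega\subseteq[n]^m$.
Recovering the other entries is the \emph{rank one tensor completion problem}.
Its geometry is studied in \cite{KKKR}, and semidefinite relaxations for it
are given in \cite{CL,CD,ZNPZ}.

Every flattening of $\mc A$ is a rank one matrix, and such matrices are easy to
complete. Zhang, Dumitriu and Nie \cite{ZDN} build a recursive method on this
fact. They look for a mode whose flattening determines the whole factor $u_k$,
remove that mode, and continue with a tensor of order $m-1$. When the recursion
can be carried out, $(\mc A,\Omega)$ is called \emph{rank one determinable}.
They also give a uniquely completable tensor that is not determinable.

A flattening that does not determine a whole factor may still determine some
new entries. These can be passed to another flattening, and later back to the
first. We ask how far this takes the method when $\Omega$ is random.
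Throughout, each label belongs to $\Omega$ independently with probability $p$,
and
\[
z:=p^2n^m,\qquad\text{so that}\qquad \E|\Omega|=\sqrt z\,n^{m/2}.
\]

The closest earlier work is by Cifuentes and Li \cite{CL}. They say that
$\Omega$ satisfies \emph{square propagation} if all entries can be filled in,
one at a time, from the $2\times2$ minors of flattenings. They also consider a
restricted version and a generalized version. By \cite[Theorem~2]{CL}, all
three hold with high probability once $z$ is a large multiple of $\log n$.
For large constant $z$, a spectral method on flattenings gives estimates
correlated with the factors \cite{SZ}. Methods of a different kind can use far
fewer entries: exact completion reduces to linear systems over $\mathbb R$ and
$\mathbb F_2$ \cite{GL,SSZ}, and $O(n\log n)$ random entries identify a generic
rank one tensor \cite{HT}. Our lower bounds therefore concern completion by
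flattenings, and not arbitrary algorithms.

\subsection*{Contributions}
A \emph{dimension tree} is a tree $T$ with leaves $1,\dots,m$ whose inner nodes
have degree at least three. Each of its $r$ edges splits the modes into two
groups and so gives a flattening. The star, with $r=m$, gives the flattenings
used in \cite{ZDN}. Binary trees, with $r=2m-3$, give those of the hierarchical
Tucker format. For fixed $m$, exact observations and $n\to\infty$, we prove
the following.
\begin{itemize}
\item Rank one determinability has its threshold at $z=\log n$
(Theorem~\ref{thm:det}).
\item Repeated completion of the flattenings of any dimension tree has a sharp
threshold at
\[
z_r:=\frac{(r-1)^{r-1}}{r^r}.
\]
For $z>z_r$ it recovers $\mc A$ with high probability. For $z<z_r$ it stops at
$(G+o(1))|\Omega|$ entries, where $G<27/8$ is the least positive root of
$G=(1+zG)^r$. This is our main result (Theorem~\ref{thm:main}). The shape of
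the tree matters only through $r$.
\item Square propagation thus needs no logarithmic factor, and for $m=3$ its
threshold is exactly $z=4/27$. For every $m$, square propagation and its
generalized version hold with high probability if $z>2^{2-m}$, and fail with
high probability if $z\le\exp(-300m)$ (Theorem~\ref{thm:all}).
\end{itemize}

Our process is a form of bootstrap percolation. Thresholds given by
Fuss--Catalan numbers were found for other such processes by Lubetzky and
Peled \cite{LP} and by Bartha, Kolesnik, Kronenberg and Peled \cite{BKKP}. We
follow the general plan of \cite{LP}, including the reduction to small
witnesses due to Aizenman and Lebowitz \cite{AL}. In \cite{LP} the constant
comes from counting derivation trees. Here that count would suggest the wrong
value $4/(27r)$, because many derivations use the same observed entries. We
count cacti instead. For the star they correspond to the melonic graphs of
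random tensor theory \cite{BGRR}, and for other trees to subfamilies of
Bonzom's generalized melonic graphs \cite{Bon}. The main difficulty is that a
derivation may use an entry many times. We handle this with a folding
procedure, in the spirit of Stallings \cite{Sta}, which shows that a minimal
derivation is either close to a cactus or unlikely to occur. The last steps of
our upper bound resemble the collapse of random triangular groups
\cite{AFL,ALS}.

Section~\ref{sc:closure} defines the process and treats determinability.
Section~\ref{sc:cacti} introduces cacti. The lower bound is proved in
Section~\ref{sc:lower} and the sharp threshold in Section~\ref{sc:sharp}.
Section~\ref{sc:all} deals with all flattenings.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$. An \emph{index} is a pair $(k,i)\in[m]\times[n]$,
and a label $\alpha$ contains the $m$ indices $(k,\alpha_k)$. For a set $H$ of
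labels, the \emph{degree} of an index is the number of labels of $H$ containing
it, and $v(H)$ is the number of indices of positive degree. The
\emph{components} of $H$ are obtained by joining labels that share an index.
\emph{Isomorphisms} rename the indices within each mode. ``With high
probability'' (whp) means with probability tending to one as $n\to\infty$.
We use two classical facts \cite{JLR} about a graph on $[n]$ with independent
uniform edges. With $(\frac12+\varepsilon)n\log n$ edges it is whp connected.
With $2n$ edges it whp has a component of size at least $n/2$.

\section{Closure under flattenings}\label{sc:closure}

A \emph{split} $S|S^c$ is a partition of $[m]$ into two nonempty sets. Its
flattening is the matrix with rows $a\in[n]^S$, columns $b\in[n]^{S^c}$ and
entries $\mc A_{(a,b)}$. A set $K$ of labels is the edge set of a bipartite
graph on these rows and columns.

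\begin{defi}
Let $\mc F$ be a family of splits. A set $K\subseteq[n]^m$ is
\emph{$\mc F$-closed} if, for each split in $\mc F$,
\begin{equation}\label{eq:square}
(a,b),\ (a,b'),\ (a',b)\in K\quad\Longrightarrow\quad(a',b')\in K.
\end{equation}
The smallest $\mc F$-closed set containing $\Omega$ is denoted by
$\cl_{\mc F}(\Omega)$. We write $\cl_T(\Omega)$ when $\mc F$ consists of the
splits of a dimension tree $T$.
\end{defi}

\begin{alg}\label{alg}
Given $(\mc A,\Omega)$ and $\mc F$, set $K:=\Omega$.
\begin{enumerate}
\item[Step 1] Find a split in $\mc F$ for which the bipartite graph of $K$ has
a component that is not complete bipartite. If there is none, stop.
\item[Step 2] Compute the unique rank one completion of the submatrix on that
component (see \cite[Theorem~2.3]{ZDN}). Add its labels to $K$ and return to
Step~1.
\end{enumerate}
\end{alg}

The algorithm stops at $K=\cl_{\mc F}(\Omega)$. No method that infers entries
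from one flattening in $\mc F$ at a time can go further. Indeed, suppose a row
and a column lie in different components. Doubling the row factors and halving
the column factors in the component of the row changes their entry, but no
known entry.

We now compare this with determinability. Fix a mode $k$. The $i$th
\emph{slice} of $K$ is the set of $(m-1)$-tuples that become labels of $K$ when
$i$ is inserted in mode $k$. Let $L_k(K)$ be the graph on $[n]$ in which $i$
and $j$ are adjacent if their slices intersect. By \eqref{eq:square},
\begin{equation}\label{eq:slice}
\text{if $K$ is closed for $\{k\}|\{k\}^c$, intersecting slices in mode $k$
are equal.}
\end{equation}

Call $\Omega$ \emph{determinable} if it contains every index and
$(\mc A,\Omega)$ is rank one determinable. These are the hypotheses on the
observations in \cite[Theorem~3.5]{ZDN}. By
\cite[Theorem~2.5(ii) and Definition~3.1]{ZDN}, a set containing every index is
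determinable if and only if, for some $k$, the graph $L_k(\Omega)$ is connected
and the projection of $\Omega$ that omits mode $k$ is determinable. (In order
one there is no further condition.) Induction with \eqref{eq:slice} shows that
Algorithm~\ref{alg} for the star completes every determinable set. It also
completes others.

\begin{example}
The set
\[
\{111,221,331,132,212,322,123,233,313,124,214\}\subseteq[3]\times[3]\times[4]
\]
is not determinable \cite[Example~3.6]{ZDN}. In its closure, the pairs
$123,124$ and $212,214$ force the slices $2,3,4$ of the third mode to be equal.
These slices then contain all six off-diagonal positions, which form a
connected bipartite graph. So they are full, and by \eqref{eq:slice} so is
slice $1$.
\end{example}

\begin{theorem}\label{thm:det}
Fix $m\ge3$ and $0<\varepsilon<1$. If $z=(1-\varepsilon)\log n$, then whp
$\Omega$ is not determinable. If $z=(1+\varepsilon)\log n$, then whp it is.
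\end{theorem}

\begin{proof}
Omitting a mode other than $k$ removes no edge from $L_k$. Hence $\Omega$ is
determinable if all the graphs $L_k(\Omega)$ are connected, and it is not if
none is. Fix $k$. The $n^{m-1}$ fibers in mode $k$ contribute edges to
$L_k(\Omega)$ independently, and $\eta:=np+1/n=o(1/\log n)$.

A fiber gives an edge at $i$ with probability
$p(1-(1-p)^{n-1})=np^2(1+O(\eta))$. For $i\ne j$, it gives an edge at $i$ or at
$j$ with probability $2np^2(1+O(\eta))$. So one vertex is isolated with
probability $(1+o(1))e^{-z}$, and two are with probability $(1+o(1))e^{-2z}$.
For $z=(1-\varepsilon)\log n$, Chebyshev's inequality gives an isolated vertex
whp.

For $z=(1+\varepsilon)\log n$, whp $(1+o(1))zn/2$ fibers contain exactly two
labels of $\Omega$. They give independent uniform edges, so $L_k(\Omega)$ is
whp connected.
\end{proof}

\section{Diagrams and cacti}\label{sc:cacti}

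This section describes the derivations that determine the threshold. Let $B$
and $W$ be disjoint sets of $h$ black and $h$ white points, with a marked point
$x\in B$. We regard a bijection $B\to W$ also as a perfect matching of
$B\cup W$. Isomorphisms preserve the colors and the marked point.

\begin{defi}
A \emph{diagram} of size $h$ consists of bijections $\pi_1,\dots,\pi_m:B\to W$
whose union is a connected graph. Number the pairs of each $\pi_k$. Give each
point $y$ the label $\ell(y)$ whose $k$th coordinate is the number of its pair
in $\pi_k$. The diagram is \emph{$\mc F$-derivable} if
$\ell(x)\in\cl_{\mc F}(\{\ell(y):y\ne x\})$.
\end{defi}

Fix a dimension tree $T$ with $r$ edges, and a root node $o$. For a permutation
$g$ of $B$, let $|g|$ be $h$ minus its number of cycles. Fixed points count as
cycles.

\begin{defi}
Take a bijection $\pi_u:B\to W$ for every node $u$ of $T$. For an edge
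$\sigma=uw$ with $u$ nearer to $o$, put $g_\sigma=\pi_u^{-1}\pi_w$. The
\emph{incidence graph} joins each $b\in B$ to the $r$ cycles containing it, one
from each $g_\sigma$. The system $(\pi_u)$ is a \emph{cactus} of size $h$ if
this graph is a tree.
\end{defi}

Counting vertices and edges shows that $(\pi_u)$ is a cactus if and only if the
$g_\sigma$ generate a transitive group and $\sum_\sigma|g_\sigma|=h-1$.

Let $F_h$ be the number of isomorphism classes of cacti of size $h$, and let
$G(z)=\sum_{h\ge1}F_hz^{h-1}$. Their enumeration is classical \cite{BBLL}. A
class is given by the tuple $(g_\sigma)$ and the marked point, up to renaming
$B$. The marked point lies on $r$ cycles. Each of these lists a sequence of
further points, and each such point lies on $r-1$ further cycles. Hence $G=f^r$
with $f=1/(1-zf^{r-1})$, that is, $f=1+zG$. By Lagrange inversion and
Stirling's formula,
\begin{equation}\label{eq:FC}
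G=(1+zG)^r,\qquad F_h=\frac1{(r-1)h+1}\binom{rh}{h}\le z_r^{-h},\qquad
F_h^{1/h}\to z_r^{-1}.
\end{equation}
For $0<z<z_r$, the value $G(z)$ is the least positive root of this equation,
and $G(z)<(r/(r-1))^r\le27/8$.

\begin{prop}\label{prop:cactus}
The bijections at the leaves of a cactus form a diagram that is derivable for
the splits of $T$. This diagram determines the cactus.
\end{prop}

\begin{proof}
We first claim that if $\pi_u(b)=\pi_w(b)$, then $b$ is fixed by $g_\sigma$ for
every edge $\sigma$ on the path from $u$ to $w$. Indeed, $\pi_u^{-1}\pi_w$ is a
product of factors $g_\sigma^{\pm1}$, one for each such edge. Follow $b$
through these factors. If it ever moved, we would get a closed walk in the
incidence graph that passes through some cycle exactly once, entering and
leaving by different edges. A tree has no such walk.

We use induction on $h$, the case $h=1$ being trivial. Let $h\ge2$ and delete
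the cycles of length one from the incidence tree. The remaining tree has at
least two leaves, and they are black points. So some $b\ne x$ is moved by
exactly one $g_\sigma$. Let $S|S^c$ be the split of $\sigma$. There are white
points $y\ne y'$ with $\pi_u(b)=y$ for all nodes on the $S$ side of $\sigma$,
and $\pi_u(b)=y'$ for all nodes on the other side.

Delete $b$, and merge $y$ and $y'$ into one point $y''$. This removes $b$ from
its cycle in every $g_\tau$, so it gives a cactus of size $h-1$. With the
inherited numbering of the pairs, the other points keep their labels, and
\[
\ell(b)=\big(\ell(y)_S,\ell(y')_{S^c}\big),\qquad
\ell(y'')=\big(\ell(y')_S,\ell(y)_{S^c}\big).
\]
Thus $\ell(y'')$ follows from $\ell(b),\ell(y),\ell(y')$ by \eqref{eq:square}.
Also, $b$ is matched to both $y$ and $y'$ at leaves. So derivability and
connectedness pass from the smaller cactus to the given one.

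Consider a second cactus with the same bijections at the leaves. Since $T$ has
no node of degree two, every edge $\tau\ne\sigma$ lies on a path between two
leaves in $S$ or two leaves in $S^c$. By the claim, the second cactus has the
same values $\pi_u(b)$ at all nodes. The same deletion and merger apply to it,
and the two smaller cacti coincide by induction. So the original cacti
coincide.
\end{proof}

\section{A lower bound by folding}\label{sc:lower}

We first describe the closure in a way that does not refer to the order in
which entries are filled in. Let $H\subseteq[n]^m$. We put an equivalence
relation $\sim_u$ on $H$ for every node $u$ of $T$. At a leaf $k$, let
$\alpha\sim_k\beta$ mean $\alpha_k=\beta_k$. At the inner nodes, start with
equality. For an edge $\sigma=uw$, the relation $\sim_\sigma$ is always the
equivalence relation generated by $\sim_u$ and $\sim_w$.

Suppose $u$ is an inner node, $\alpha\not\sim_u\beta$, and
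$\alpha\sim_\sigma\beta$ for all edges $\sigma$ at $u$ with at most one
exception. A \emph{fold} at $u$ unites the $\sim_u$-classes of $\alpha$ and
$\beta$. It changes at most one edge relation, by uniting two classes. We fold
until no fold is possible. The \emph{final relations} are the finest ones, with
the given leaf relations, that admit no fold. So they do not depend on the
order of the folds. They can only grow when $H$ grows, because a system that
admits no fold still admits none when its node relations are restricted to a
subset.

\begin{defi}
A \emph{representation} of $\gamma\in[n]^m$ in $H$ is a choice of
$\alpha^u\in H$ for every node $u$ such that, in the final relations,
\[
\alpha^u\sim_{uw}\alpha^w\ \text{ for every edge }uw,\qquad
(\alpha^k)_k=\gamma_k\ \text{ for every leaf }k.
\]
Let $R(H)$ be the set of labels with a representation in $H$. The pair
$(H,\gamma)$ is a \emph{witness} if $H$ is minimal under inclusion subject to
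$\gamma\in R(H)$.
\end{defi}

\begin{lemma}\label{lem:R}
The set $R(H)$ contains $H$, is increasing in $H$, and is closed for the splits
of $T$.
\end{lemma}

\begin{proof}
Only the last statement needs proof. Let $\sigma=uw$ have split $S|S^c$, with
$u$ on the $S$ side. Let $\alpha,\beta,\delta$ be representations of
$(a,b),(a,b'),(a',b)$. We show that $\alpha^t\sim_t\beta^t$ for all nodes $t$
on the $S$ side, moving from the leaves toward $\sigma$. At a leaf this is
clear. At an inner node $t$, each neighbor $t'$ farther from $\sigma$ gives
\[
\alpha^t\sim_{tt'}\alpha^{t'}\sim_{t'}\beta^{t'}\sim_{tt'}\beta^t.
\]
This covers all edges at $t$ but one. Since no fold is possible,
$\alpha^t\sim_t\beta^t$. In the same way $\alpha^w\sim_w\delta^w$. Therefore
\[
\delta^u\sim_\sigma\delta^w\sim_w\alpha^w\sim_\sigma\alpha^u
\sim_u\beta^u\sim_\sigma\beta^w.
\]
So $\delta$ on the $S$ side and $\beta$ on the other side represent $(a',b')$.
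\end{proof}

Say that $\alpha$ is \emph{alone} at a node or an edge if its class there is
$\{\alpha\}$.

\begin{lemma}\label{lem:prune}
Let $(H,\gamma)$ be a witness with a representation $(\alpha^u)$. If
$\alpha\in H$ is alone at a node $u_0$ in the final relations, then
$\alpha^{u_0}=\alpha$.
\end{lemma}

\begin{proof}
In this proof, root $T$ at $u_0$. Let $H'=H\setminus\{\alpha\}$, and denote its
final relations by $\approx$. We show that the following hold throughout the
folding of $H$.
\begin{enumerate}
\item[(a)] If $\alpha$ is alone at a node $u\ne u_0$, it is alone at the parent
of $u$.
\item[(b)] For every node or edge $t$, the restriction of $\sim_t$ to $H'$ is
contained in $\approx_t$.
\end{enumerate}
Both hold initially, since every parent is an inner node or $u_0$. Consider a
fold at $u$.

Suppose it unites $\{\alpha\}$ with another class. Then $u\ne u_0$. By (a),
$\alpha$ was alone at the edge from $u$ to its parent, so this edge is the
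exception. Hence $\alpha$ was not alone at any other edge at $u$. Being alone
at $u$, it was not alone at any child of $u$. So (a) persists. The only
relations that change are two in which $\alpha$ was alone, so (b) persists.

Otherwise the two classes contain labels $\beta,\beta'\in H'$, and (a) is not
affected. By (b), $\beta\approx_\sigma\beta'$ for all edges $\sigma$ at $u$
with at most one exception. Hence $\beta\approx_u\beta'$, and then
$\beta\approx_\sigma\beta'$ for every edge at $u$. The fold only unites classes
of $\beta$ and $\beta'$ in these relations, so (b) persists.

Now suppose $\alpha^{u_0}\ne\alpha$, and let $u$ be a node with
$\alpha^u=\alpha$. If $\alpha$ were alone at $u$, then by (a) it would be alone
at every edge of the path from $u$ to $u_0$. This would force
$\alpha^{u_0}=\alpha$. So at each such $u$ we can replace $\alpha$ by another
member of its $\sim_u$-class. By (b), the result represents $\gamma$ in $H'$.
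This contradicts minimality.
\end{proof}

The next result is the main step. The parameter $\Delta$ measures how many
indices a witness has lost. Each unit of $\Delta$ costs a factor $n^{-1/2}$ in
the expected number of copies, while the number of shapes grows only by a
polynomial factor.

\begin{theorem}\label{thm:count}
For a witness $(H,\gamma)$, put $N=|H|+1$ and $\Delta=mN-2v(H)$. Then
$\Delta\ge0$, and $\Delta\ge1$ if $N$ is odd. There is a constant $C=C(T)$ such
that the number of isomorphism classes of witnesses with given $N$ and $\Delta$
is at most $F_{\lceil N/2\rceil}N^{C\Delta}$.
\end{theorem}

\begin{proof}
Let $c_t$ be the number of classes of $\sim_t$. Let $I$ be the set of inner
nodes and $d_u$ the degree of $u$. Then $\sum_{u\in I}(d_u-2)=m-2$, and $|I|-1$
edges join two inner nodes. Before any fold, equality holds in
\begin{equation}\label{eq:E1}
\sum_\sigma c_\sigma-\sum_{u\in I}c_u\ \ge\ v(H)-|H|.
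\end{equation}
A fold lowers the second sum by one and the first by at most one. So
\eqref{eq:E1} holds for the final relations, which we use from now on.

Folding acts on each component of $H$ separately, and a representation lies in
one component. By minimality $H$ is connected, so the join of all the edge
relations has one class. Form this join by adding the edges of $T$ one at a
time, always keeping a subtree. When $\sigma$ is attached at $u$, the current
join already contains $\sim_u$, so it loses at most $c_u-c_\sigma$ classes.
Each $u\in I$ is the point of attachment $d_u-1$ times. Hence
\[
1\ \ge\ \sum_\sigma c_\sigma-\sum_{u\in I}(d_u-1)c_u.
\]
Together with \eqref{eq:E1}, this gives
\begin{equation}\label{eq:E2}
v(H)-N\ \le\ \sum_{u\in I}(d_u-2)c_u.
\end{equation}

Fix a representation $(\alpha^u)$ of $\gamma$. Add a new marked point $x$ to
the $\sim_u$-class of $\alpha^u$, for every node $u$. No $c_t$ changes, because
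$\alpha^u\sim_{uw}\alpha^w$. We now have partitions of $N$ points, and by
Lemma~\ref{lem:prune} they have no singletons. So $\delta_u:=N-2c_u\ge0$ for
every node. The definition of $\Delta$ and \eqref{eq:E2} give
\[
\sum_{k=1}^m\delta_k=\Delta,\qquad\sum_{u\in I}(d_u-2)\delta_u\le\Delta.
\]
The first identity proves the two claims about $\Delta$. Since $d_u\ge3$ on
$I$, every $\delta_u$ is at most $\Delta$, and their sum over all $r+1$ nodes
is at most $2\Delta$. So \eqref{eq:E1} yields
\begin{equation}\label{eq:E3}
\sum_\sigma c_\sigma\ \ge\ \sum_{\text{all }u}c_u-N+1
\ \ge\ (r-1)N/2+1-\Delta.
\end{equation}

Let $h=\lceil N/2\rceil$, and add a dummy point if $N$ is odd. At each node
$u$, the classes of size at least three contain at most $3\Delta$ points in
total. Keep the classes of size two and pair up the other points arbitrarily.
This gives a perfect matching $M_u$ of $2h$ points. These changes alter the
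number of classes of any join by $O(\Delta)$. So the union of all the $M_u$ has
at most $1+O(\Delta)$ components. If $\kappa_{uw}$ is the number of components
of $M_u\cup M_w$, then \eqref{eq:E3} gives
\[
\sum_\sigma(h-\kappa_\sigma)\le h-1+O(\Delta).
\]
By Lemma~\ref{lem:near}, there is a cactus with marked point $x$ whose
matchings differ from the $M_u$ by $O(\Delta)$ transpositions. Thus the leaf
partitions can be recovered from a cactus of size $h$ by listing $O(\Delta)$
points and their new classes. The leaf partitions and $x$ determine
$(H,\gamma)$ up to isomorphism, which proves the bound.
\end{proof}

\begin{prop}\label{prop:sub}
For fixed $0<z<z_r$, we have $\E|\cl_T(\Omega)|\le(G(z)+o(1))\,pn^m$.
\end{prop}

\begin{proof}
Let $Y_N$ count the witnesses with $H\subseteq\Omega$ and $|H|=N-1$. An
isomorphism class has at most $n^{(mN-\Delta)/2}$ members, and each is present
with probability $p^{N-1}$. By Theorem~\ref{thm:count},
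\[
\E Y_N\le pn^m\,F_{\lceil N/2\rceil}\,z^{N/2-1}
\sum_\Delta\big(N^C/\sqrt n\big)^\Delta.
\]
Let $L=\log^2n$. Uniformly for $N\le3L+1$, the last sum is at most $1+o(1)$ for
even $N$, and it is $o(1)$ for odd $N$. By \eqref{eq:FC}, the expected number
of witnesses with $|H|\le L$ is at most $(G(z)+o(1))pn^m$. The expected number
with $L<|H|\le3L$ is $O(n^m(z/z_r)^{L/2})=o(n^{-m})$.

By Lemma~\ref{lem:R}, every $\gamma\in\cl_T(\Omega)$ has a witness in $\Omega$.
Let $\omega(\gamma)$ be the least size of one. Labels of $\Omega$ have
$\omega=1$. By the same lemma, when a label is added by \eqref{eq:square}, its
value of $\omega$ is at most the sum of the three values used. So the first
label with $\omega>L$, if there is one, has $\omega\le3L$. This event has
probability $o(n^{-m})$. Outside it, $|\cl_T(\Omega)|$ is at most the number of
witnesses with $|H|\le L$.
\end{proof}

\section{The sharp threshold}\label{sc:sharp}

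A \emph{pattern} is a finite nonempty set $P$ of labels in which every index
that occurs has degree two, except for an ordered list of $t$ \emph{terminals}
of degree one. We require every component to contain a terminal. Isomorphisms
must respect the list. A pattern has no nontrivial automorphism: fixing the
terminals fixes their labels, then all indices of those labels, then the
neighboring labels, and so on. A \emph{copy} of $P$ is an injective renaming of
its indices, within each mode, that sends $P$ into $\Omega$.

\begin{lemma}\label{lem:moment}
Fix $z>0$ and a finite family $\mc P$ of pairwise nonisomorphic patterns, each
with $t$ terminals in the same list of modes. Let
$\mu=\sum_{P\in\mc P}z^{|P|/2}$. Then whp the copies have $(\mu+o(1))n^{t/2}$
distinct lists of terminals. If $t=2$, the expected number of pairs of copies
with the same first terminal is $O(n)$.
\end{lemma}

\begin{proof}
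Since $v(P)=(m|P|+t)/2$, the expected number of copies is $(\mu+o(1))n^{t/2}$.
Two copies can overlap in finitely many ways. If they share a set $J$ of labels
and $s$ indices, the expected number of such pairs is
\begin{equation}\label{eq:pairs}
O\big(n^{\,t+m|J|/2-s}\big).
\end{equation}
Let $d$ be the number of indices of degree one in $J$, so that
$s\ge v(J)=(m|J|+d)/2$. Every nonempty subset of a pattern has an index of
degree one, since otherwise it would be a union of components without a
terminal. In each mode, the number of indices of degree one in $J$ has the
parity of $|J|$. So $J\ne\emptyset$ implies $d\ge2$, and then \eqref{eq:pairs}
is $O(n^{t-1})$. Hence the number of copies has variance $O(n^{t-1})$ and is
concentrated. The last claim also follows, since \eqref{eq:pairs} is
$O(n^{t-1})$ when $J=\emptyset$ and $s\ge1$.

Now let two copies have the same list of terminals, and let $t'\le d$ of these
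occur in $J$. Then $s\ge v(J)+t-t'$, so the exponent in \eqref{eq:pairs} is at
most $t'-d/2$. This is less than $t/2$ unless $d=t'=t$. In that case the
complement of $J$ in either copy has no index of degree one, so it is empty and
the copies coincide. Thus whp only $o(n^{t/2})$ pairs of distinct copies share
their terminals.
\end{proof}

\begin{prop}\label{prop:super}
Let $\mc F$ contain the $m$ splits $\{k\}|\{k\}^c$. Let $D_h$ be the number of
isomorphism classes of $\mc F$-derivable diagrams of size $h$. If $z$ is fixed
and $z\limsup_hD_h^{1/h}>1$, then whp $\cl_{\mc F}(\Omega)=[n]^m$.
\end{prop}

\begin{proof}
Choose $\varepsilon\in(0,\frac12)$ so that $z'=(1-2\varepsilon)^2z$ still
satisfies the hypothesis. We may assume that $\Omega$ contains independent
random sets $\Omega_1,\Omega_2,\Omega_3$ with densities $(1-2\varepsilon)p$,
$\varepsilon p$, $\varepsilon p$. Choose $M>0$ with
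$\varepsilon^2zM^{m-1}\ge6$, and then $h$ with $D_h(z')^h\ge M+1$. Let
$K=\cl_{\mc F}(\Omega)$ and $Q=\lceil\log^2n\rceil$.

\emph{Step 1: many pairs of slices are equal.}
Fix a mode $k$. In each derivable diagram of size $h$, replace the $k$th index
of $\ell(x)$ by a new one. The $2h$ labels are now distinct, because two points
of a diagram have the same label only if $h=1$. They form a pattern whose
terminals are the old and the new index, and the pattern determines the
diagram. Suppose $\Omega_1$ has a copy with terminals $i,j$. Then
$\cl_{\mc F}(\Omega_1)$ contains both versions of $\ell(x)$, so $i$ and $j$ are
adjacent in $L_k(\cl_{\mc F}(\Omega_1))$.

Let $X_i$ be the number of such $j$ for a given $i$. By
Lemma~\ref{lem:moment} and Markov's inequality, whp
\[
\sum_iX_i\ge(M+\tfrac12)n,\qquad\sum_iX_i^2\le n\log n.
\]
The terms with $X_i>Q$ contribute $o(n)$ to the first sum. Cut each component
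of $L_k(\cl_{\mc F}(\Omega_1))$ of size above $2Q$ into \emph{blocks} with
sizes in $[Q,2Q]$, and let every other component be one block. Then
\begin{equation}\label{eq:blocks}
\sum_{\text{blocks }U}|U|^2\ \ge\ \sum_i\min(X_i,Q)\ \ge\ Mn.
\end{equation}
By \eqref{eq:slice}, the slices of $K$ within a block are equal. We condition
on an $\Omega_1$ for which \eqref{eq:blocks} holds in every mode.

\emph{Step 2: half of the slices are equal.}
Fix $k$ again. A \emph{cell} $Z$ is a product of blocks, one from each mode
other than $k$. Consider the event that $\Omega_2$ has exactly two labels in
$Z\times[n]$, and that their $k$th coordinates $i,j$ differ. On this event the
slices $i$ and $j$ of $K$ both contain $Z$, so they are equal. Since $m\ge3$
and $|Z|\le(2Q)^{m-1}$, we have $n|Z|p\to0$ uniformly. So the event has
probability $(\frac12+o(1))(n|Z|\varepsilon p)^2$.

These events are independent for different cells, and each gives a uniform pair
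$\{i,j\}$. By \eqref{eq:blocks}, their expected number is at least
\[
(\tfrac12+o(1))\,\varepsilon^2p^2n^2(Mn)^{m-1}\ge(3+o(1))n.
\]
So whp at least $2n$ of them occur, and the resulting graph has a component
$V_k$ with $|V_k|\ge n/2$. The slices of $K$ in $V_k$ are all equal. We
condition on an $\Omega_2$ for which this holds in every mode.

\emph{Step 3: all slices are equal.}
Except with probability at most $mn\exp(-\varepsilon p(n/2)^{m-1})=o(1)$, for
every $k$ and $i$ the $i$th slice of $\Omega_3$ in mode $k$ meets
$\prod_{l\ne k}V_l$. The $i$th slice of $K$ then contains this whole product.
By \eqref{eq:slice}, in every mode all slices of $K$ are equal. Since $K$ is
nonempty, $K=[n]^m$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $m\ge3$, a dimension tree $T$ with $r$ edges, and $z=p^2n^m>0$. Let
$z_r=(r-1)^{r-1}/r^r$.
\begin{enumerate}
\item[(i)] If $z<z_r$, then $|\cl_T(\Omega)|/|\Omega|$ converges in probability
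to the least positive root $G$ of $G=(1+zG)^r$, and $G<27/8$.
\item[(ii)] If $z>z_r$, then whp $\cl_T(\Omega)=[n]^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the diagram of a cactus of size $h$ and delete the marked point $x$.
This leaves a pattern with $2h-1$ labels, whose terminals are the $m$ indices
of $\ell(x)$. By Proposition~\ref{prop:cactus}, nonisomorphic cacti give
nonisomorphic patterns, and the terminals of every copy form a label of
$\cl_T(\Omega)$. For each fixed $h_0$, Lemma~\ref{lem:moment} shows that whp
\[
\frac{|\cl_T(\Omega)|}{pn^m}\ge\sum_{h\le h_0}F_hz^{h-1}-o(1).
\]
So this nonnegative ratio is whp at least $G(z)-o(1)$. By
Proposition~\ref{prop:sub}, its expectation is at most $G(z)+o(1)$. It
therefore converges to $G(z)$ in probability. Finally, $|\Omega|/(pn^m)\to1$ in
probability.

(ii) Proposition~\ref{prop:cactus} gives $D_h\ge F_h$. Apply \eqref{eq:FC} and
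Proposition~\ref{prop:super}.
\end{proof}

Table~\ref{tab} lists the first thresholds. For $m=3$ the star has all three
splits, so Theorem~\ref{thm:main} gives the threshold for square propagation.

\begin{table}[htb]
\caption{Threshold values of $\E|\Omega|/n^{m/2}$, to four decimals.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $m=3$ & $m=4$ & $m=5$ & $m=6$\\
\midrule
star ($r=m$) & 0.3849 & 0.3248 & 0.2862 & 0.2588\\
binary tree ($r=2m-3$) & 0.3849 & 0.2862 & 0.2380 & 0.2081\\
\bottomrule
\end{tabular}
\end{table}

\section{Completion with all flattenings}\label{sc:all}

For $m\ge4$, no dimension tree has all the splits. Let $\cl(\Omega)$ be the
closure under all of them. Following \cite{CL}, a \emph{generalized square} is
a set of four labels in which every index has even degree. Let
$\cl^*(\Omega)\supseteq\cl(\Omega)$ be obtained from $\Omega$ by repeatedly
adding the fourth label of a generalized square. Square propagation and
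generalized square propagation mean that $\cl(\Omega)=[n]^m$ and
$\cl^*(\Omega)=[n]^m$, respectively.

Part (ii) below is of the same kind as the lower bounds for refuting random XOR
systems \cite{KMOW}, from which the logarithmic loss was recently removed
\cite{XOR}. We give a direct proof for our model that tracks the dependence on
$m$. With part (i), it shows that the threshold in $z$ is $\exp(-\Theta(m))$,
whereas every tree has $z_r=\Theta(1/m)$.

\begin{theorem}\label{thm:all}
Fix $m\ge3$ and $z>0$.
\begin{enumerate}
\item[(i)] If $z>2^{2-m}$, then whp $\cl(\Omega)=[n]^m$.
\item[(ii)] If $z\le\exp(-300m)$, then whp $|\cl^*(\Omega)|\le n^{m/2}\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose sets $S_1,\dots,S_{h-1}$ with $1\in S_j\subseteq[m-1]$. Take labels
$y_0,\dots,y_{h-1}$, no two of which share an index. Put $\gamma_0=y_0$ and
\[
x_j=\big((\gamma_{j-1})_{S_j},(y_j)_{S_j^c}\big),\qquad
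\gamma_j=\big((y_j)_{S_j},(\gamma_{j-1})_{S_j^c}\big).
\]
Color the $y_j$ white, and color the $x_j$ and $x:=\gamma_{h-1}$ black. Each
index that occurs lies in one white and one black point, which defines $m$
bijections. Following the modes $m$ and $1$ alternately from $x$ visits
$y_0,x_1,y_1,\dots,x_{h-1},y_{h-1}$ in order. So we have a diagram. It
determines $S_j$ as the set of modes in which $x_j$ and $y_j$ differ. It is
derivable, since $\gamma_j$ follows from $x_j,\gamma_{j-1},y_j$ by
\eqref{eq:square}. Hence $D_h\ge2^{(m-2)(h-1)}$, and
Proposition~\ref{prop:super} applies.

(ii) Call a nonempty set $X$ of labels \emph{thin} if every $Y\subseteq X$ with
$|Y|\ge2$ can be divided into two parts, each of size at most $3|Y|/4$, that
share at most $9m$ indices. Let $a_k$ be the number of isomorphism classes of
thin sets of size $k$. Two given parts can be glued in at most
$\binom{10m}{m}k^{18m}\le k^{28m}$ ways. So for $k\ge2$,
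\[
a_k\le k^{29m}\max\{a_ia_j:\ i+j=k,\ i,j\le3k/4\}.
\]
In the resulting recursion tree, the sizes in $((4/3)^j,(4/3)^{j+1}]$ belong to
incomparable nodes, so there are at most $(3/4)^jk$ of them. Hence
\[
\log a_k\le29mk\log(4/3)\sum_{j\ge0}(j+1)(3/4)^j\le134mk.
\]
Let $\varphi(X)=2v(X)-m|X|$. This is the sum of $2-\deg$ over the indices
occurring in $X$. The expected number of thin sets $X\subseteq\Omega$ with
$\varphi(X)\le q$ is at most
\begin{equation}\label{eq:thin}
\sum_{k\ge1}a_kn^{(mk+q)/2}p^k
\le n^{q/2}\sum_{k\ge1}\big(e^{134m}\sqrt z\big)^k\le n^{q/2}.
\end{equation}
Taking $q=-1$, we may assume that $\varphi(X)\ge0$ for every thin
$X\subseteq\Omega$.

List $\cl^*(\Omega)$ as $\gamma_1,\gamma_2,\dots$ in an order of derivation,
with $\Omega$ first. Put $A_t=\{\gamma_t\}$ if $\gamma_t\in\Omega$. Otherwise
let $A_t$ be the symmetric difference of the sets attached to the three labels
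used to derive $\gamma_t$. Then $A_t\subseteq\Omega$, and its indices of odd
degree are exactly those of $\gamma_t$.

We show by induction on $t$ that $A_s\cup A_t$ is thin for all $s\le t$. This
is clear if $\gamma_t\in\Omega$. Otherwise $A_s\cup A_t$ is covered by at most
four sets $A_i$ with $i<t$. For any $i,j<t$, the set $A_i\cup A_j$ has
$\varphi\ge0$ by induction, and it has at most $2m$ indices of degree one. So
it has at most $2m$ indices of degree three or more.

Let $Y\subseteq A_s\cup A_t$ with $|Y|\ge2$. Take the least $j$ with
$|A_j\cap Y|\ge|Y|/4$. Then $j<t$. Also $|A_j\cap Y|\le3|Y|/4$, because $A_j$
is a singleton or is covered by three earlier sets. Consider an index shared by
$Y\cap A_j$ and $Y\setminus A_j$. Unless it belongs to $\gamma_j$, it has
degree at least two in $A_j$. It then has degree at least three in
$A_i\cup A_j$ for one of the covering sets $A_i$. So at most $m+4\cdot2m=9m$
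indices are shared, which completes the induction.

The $A_t$ are thus distinct thin sets with $\varphi(A_t)\le m$. The claim
follows from \eqref{eq:thin} with $q=m$ and Markov's inequality.
\end{proof}

\section{Conclusions}

For exact random observations of a rank one tensor without zero entries, rank
one determinability needs about $\sqrt{\log n}\,n^{m/2}$ entries. Using the
same flattenings repeatedly reduces this to $\sqrt{(m-1)^{m-1}/m^m}\,n^{m/2}$,
and no method that completes them one at a time does better. The same formula,
with $r$ in place of $m$ in the constant, holds for every dimension tree with
$r$ edges. With all flattenings the order is still $n^{m/2}$. We have not
determined the exact constant in that case for $m\ge4$, nor the behavior at
$z=z_r$.

\appendix
\section{Matchings close to a cactus}

\begin{lemma}\label{lem:near}
Let $M_u$, for the nodes $u$ of $T$, be perfect matchings of $2h$ points, one
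of which is marked. Let $\kappa_{uw}$ be the number of components of
$M_u\cup M_w$. Suppose that, for an integer $D\ge0$, the union of all the $M_u$
has at most $1+D$ components and $\sum_\sigma(h-\kappa_\sigma)\le h-1+D$. Then
there is a cactus on the same points, with the same marked point, whose
matching at each node $u$ is the image of $M_u$ under at most $3D$
transpositions.
\end{lemma}

\begin{proof}
On a component of $M_u\cup M_w$ with $2j$ points, $j-1$ transpositions of
points turn $M_u$ into $M_w$, by creating one common pair at a time. So each
edge $\sigma$ gets a word of $h-\kappa_\sigma$ transpositions, and $M_u$ is the
image of $M_o$ under the words along the path from the root $o$ to $u$.

Form a multigraph whose vertices are the $h$ pairs of $M_o$ and whose edges are
the letters of all the words. The point set of each component is preserved by
every letter, so it is a union of pairs of every $M_u$. Hence there are at most
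$1+D$ components. We can therefore delete at most $2D$ letters and append at
most $D$, so that the multigraph becomes a tree. Let $M'_u$ be the matchings
defined by the new words. Deleting or inserting a letter multiplies a product
by one transposition, so $M'_u$ is the image of $M_u$ under at most $3D$
transpositions.

The pairs of $M_o$ and the letters now form a tree on the $2h$ points. Color
the points so that the marked point is black, each pair of $M_o$ has both
colors, and each letter exchanges two points of one color. Then every $M'_u$ is
a bijection $\pi_u:B\to W$.

Apply the letters one at a time, taking the edges of $T$ from the root
outward. A letter $\theta$ changes the current bijection $\pi$ to $\pi\theta'$.
Here $\theta'=\theta$ if $\theta$ exchanges black points, and
$\theta'=\pi^{-1}\theta\pi$ otherwise. Each pair of $\pi$ lies within a
component of the forest formed by $M_o$ and the earlier letters. So $\theta'$
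joins the same two components as $\theta$. By induction, the $h-1$
transpositions $\theta'$ form a spanning tree of $B$.

Each $g_\sigma$ is a product of the edges of a subforest of this tree.
Multiplying by a transposition that joins two cycles merges them, so the cycles
of $g_\sigma$ are the components of that subforest. Hence the $g_\sigma$
generate a transitive group and $\sum_\sigma|g_\sigma|=h-1$. Thus $(\pi_u)$ is
a cactus.
\end{proof}

\end{document}
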